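\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Compositional Optimization\\ for Nearly the Price of One Robust Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to minimize $f(\E_\xi g(\cdot;\xi))+r(\cdot)$ under {\bf heavy-tailed noise} is to feed robust gradient estimates to a deterministic method. Known methods of this kind cost at least $\sqrt\kappa$ times as much as one accurate estimate, where $\kappa$ is the condition number. We show that the optimal overhead is {\bf subpolynomial but not polylogarithmic}. When a gradient with adversarial error $\gamma$ costs $\gamma^{-2}$, we give a deterministic method for smooth convex problems with quadratic growth whose overhead is $\exp(O(\sqrt{\log\kappa\log\log\kappa}))$. We also prove that every deterministic method has overhead $\exp(\Omega(\log^{1/3}\kappa))$. Since the method uses no randomness, it inherits the confidence of the estimator. For convex compositional problems with finite variance, this gives a {\bf sub-Gaussian confidence bound} with leading sample complexity $\kappa^{o(1)}(\sigma^2+\nu^2\log(1/\delta))/(\mu\epsilon)$. Here the confidence term multiplies only the largest directional variance $\nu^2$, and not the total variance $\sigma^2$.
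\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{eq:op}
\min_{w\in\R^d}F(w):=h(w)+r(w),\qquad h(w)=f(\E_\xi[g(w;\xi)]),
\end{align}
where $h$ is convex and $L$-smooth, $r$ is convex and possibly non-smooth, and $F$ is $\mu$-optimal strongly convex. Write $\kappa=L/\mu$ and $F_*=\min F$. We seek a point with $F(w)-F_*\le\epsilon$ with probability $1-\delta$, when the sampled values and Jacobians of $g$ have only two moments.

Yan, Man and Yang~\cite{YMY} approached this problem by first inserting a robust mean estimator into a proximal gradient method. That analysis uses only the size of each gradient error, so it is unaffected by the bias that composition and robust estimation introduce. However, it needs about $\kappa/(\mu\epsilon)$ samples, against the benchmark $1/(\mu\epsilon)$. They asked whether the benchmark can be reached, and turned to truncation and martingale concentration for this purpose.

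We ask how much the plug-in approach really has to lose. A \emph{tolerance oracle} takes a point $w$ and a tolerance $\gamma>0$, and returns an arbitrary vector $\G(w,\gamma)$ with
\begin{align}\label{eq:oracle}
\|\G(w,\gamma)-\nabla h(w)\|\le\gamma .
\end{align}
Under finite variance the number of samples for such a call scales as $\gamma^{-2}$. One call with $\gamma=O(\sqrt{\mu\epsilon})$ is unavoidable: if $h$ is linear and $r=\frac\mu2\|\cdot\|^2$, then $w$ is an $\epsilon$-solution exactly when $-\mu w$ is within $\sqrt{2\mu\epsilon}$ of $\nabla h$. We therefore define the {\bf overhead} of a run with tolerances $\gamma_1,\gamma_2,\dots$ as
\[
\mu\epsilon\sum\nolimits_i\gamma_i^{-2}.
\]
The proximal gradient method has overhead $O(\kappa)$, and acceleration gives $O(\sqrt\kappa)$. Multilevel Monte Carlo has polylogarithmic overhead, but it adds randomness of its own, and the usual ways of boosting its confidence multiply the whole cost by $\log(1/\delta)$. Our contributions are as follows.
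\begin{itemize}
\item First, we give a deterministic method with overhead $\exp(O(\sqrt{\log\kappa\log\log\kappa}))=\kappa^{o(1)}$ (Theorem~\ref{thm:upper}). It makes $\kappa^{1/2+o(1)}\log(1/\epsilon)$ calls, allows any convex $r$ and non-unique minimizers, and does not use the compositional form of $h$. Thus a guarantee for estimating one gradient, in any noise model, becomes a guarantee for optimization.
\item Second, we deduce a sample complexity for~\eqref{eq:op} with leading term $\kappa^{o(1)}(\sigma^2+\nu^2\log(1/\delta))/(\mu\epsilon)$ (Theorem~\ref{thm:subg}). Up to $\kappa^{o(1)}$, this is the cost of estimating one Gaussian mean to accuracy $\sqrt{\mu\epsilon}$.
\item Third, we prove that every deterministic method has overhead $\exp(\Omega(\log^{1/3}\kappa))$, even under strong convexity (Theorem~\ref{thm:lower}). No power of $\log\kappa$ suffices.
\end{itemize}
We know of no earlier deterministic method with overhead $o(\sqrt\kappa)$, and of no earlier lower bound that exceeds every power of $\log\kappa$.

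\section{Related Work}
{\bf Convex Compositional Problems.} Wang, Fang and Liu~\cite{WFL} gave the first finite-time rates. Rates of order $1/\epsilon$ in expectation, up to logarithms, were obtained by Zhang and Xiao~\cite{ZX} for smooth sample functions, and by Zhang and Lan~\cite{ZL} for convex and monotone layers. We assume neither. Theorem~3 of~\cite{YMY} states a bound $O(\log^2(1/\delta)/(\mu\epsilon))$ with a constant batch size. Its proof omits the bound on the term $B_1$ of their Lemma~4 as analogous to a nearly unbiased term. For nonlinear $f$, however, $\nabla f$ of a batch mean has a bias that does not shrink with the number of iterations. We do not use that theorem.

\medskip\noindent
{\bf Heavy-Tailed Noise.} Gradient descent with robust estimates was analyzed by Prasad et al.~\cite{PSBR}. Truncation~\cite{NNTJ} and proximal boosting~\cite{DDXZ} avoid a polynomial loss in $\kappa$, but their bounds contain the product of the total variance and $\log(1/\delta)$. Sharper confidence bounds are known when unbiased gradients are available~\cite{DNPSV,ZWZ}, which is not the case in~\eqref{eq:op}.

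\medskip\noindent
{\bf Inexact and Multi-Fidelity Oracles.} Acceleration with gradient errors is classical~\cite{dA,SRB,DGN}. Gupta and Li~\cite{GL} study how to switch between oracles as the iterates converge. Randomized telescoping sums let most steps use cheap gradients~\cite{BG,HCH,ACJJS}. The closest work is that of Paing and Jacot~\cite{PJ}, who randomize deterministic oracles in this way and show that optimization adds little cost when accuracy is expensive. Our results describe how much of this saving survives without randomization.

Our method is built from two known tools: the accelerated proximal extragradient step of Monteiro and Svaiter~\cite{MS}, and the recursive regularization of Allen-Zhu~\cite{AZ} (see also~\cite{FSSSSW}). Skipping expensive calls by means of an inner loop is the idea of gradient sliding~\cite{Lan}. What is new is the recursion over tolerances. The lower bound starts from the resisting oracle of Nemirovski and Yudin~\cite{NY}, with local smoothing in the spirit of~\cite{GN}.

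\section{Preliminaries}
Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $c,C$ are absolute constants whose values may change. A function $\Phi$ is $\mu$-optimal strongly convex, or has quadratic growth, if it attains its minimum $\Phi_*$ and $\Phi(w)-\Phi_*\ge\frac\mu2\dist(w,\argmin\Phi)^2$ for all $w$. We abbreviate
\[
\Gamma(\kappa)=\exp\big(C\sqrt{\log\kappa\,\log\log\kappa}\big).
\]

\begin{assumption}\label{ass:opt}
(i) $h$ is convex with $L$-Lipschitz gradient on $\R^d$. (ii) $r$ is proper, closed and convex, and its proximal map is available. (iii) $F$ is $\mu$-optimal strongly convex, and $\kappa=L/\mu\ge3$. (iv) We are given $w_0$ with $F(w_0)-F_*\le\epsilon_0$.
\end{assumption}

The next assumption is used only in Theorem~\ref{thm:subg}. Let $g(w)=\E[g(w;\xi)]$.

\begin{assumption}\label{ass:noise}
(i) $f$ is $C_f$-Lipschitz with $L_f$-Lipschitz gradient, and $g$ is differentiable and $C_g$-Lipschitz. (ii) At any $w$ we can draw independent unbiased samples $g(w;\xi)$ and $\nabla g(w;\xi)$. (iii) The covariance of $g(w;\xi)$ has trace at most $\sigma_0^2$ and norm at most $\nu_0^2$. (iv) For every unit vector $u$, the covariance of $\nabla g(w;\xi)^\top u$ has trace at most $\sigma_1^2$ and norm at most $\nu_1^2$.
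\end{assumption}

\noindent{\bf Remark:} The assumptions of~\cite{YMY} imply Assumption~\ref{ass:noise} with $\nu_i\le\sigma_i$. The ratio $\sigma_i^2/\nu_i^2$ can be as large as the dimension. For instance, when $g$ lists the losses on $m$ independent data sources of equal variance, $\sigma_0^2=m\nu_0^2$.

\medskip
We use the following robust mean estimator (RME).

\begin{lem}[Lugosi and Mendelson~\cite{LM}; in polynomial time, Hopkins~\cite{Hop}]\label{lem:rme}
Let $\delta\le1/2$ and $n\ge C\log(1/\delta)$. There is an estimator that, given $n$ i.i.d.\ random vectors with covariance $\Sigma$, estimates their mean with squared error at most $C(\tr\Sigma+\|\Sigma\|\log(1/\delta))/n$ with probability at least $1-\delta$.
\end{lem}

\section{A Baseline: Acceleration with Two Tolerances}\label{sec:base}
All subproblems below have the form $\Phi=h+\psi$, where $\psi$ is $r$ plus a sum of terms $\frac\lambda2\|\cdot-x\|^2$. The proximal map of $\psi$ is therefore available. Call $(w,s)$ a \emph{$\theta$-proximal pair} at $(y,\lambda)$ if
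\begin{align}\label{eq:pair}
s\in\partial\psi(w),\qquad \|\nabla h(w)+s+\lambda(w-y)\|\le\tfrac\lambda3\|w-y\|+\theta .
\end{align}
Algorithm~\ref{alg:contract} has a global integer parameter $K\ge4$. Each step obtains a proximal pair from a subroutine Polish, and then measures the gradient at that single point more accurately.

\begin{algorithm}[h]
\caption{Contract$(\psi,w_0,\mu,\gamma)$}\label{alg:contract}
\begin{algorithmic}[1]
\STATE $\lambda=\mu K(K+1)/16$, \ $z_0=w_0$, \ $A_0=0$
\FOR{$t=0,\dots,K-1$}
\STATE $a_t=(t+1)/(2\lambda)$, \ $A_{t+1}=A_t+a_t$, \ $y_t=(A_tw_t+a_tz_t)/A_{t+1}$
\STATE $(w_{t+1},s_{t+1})=\text{Polish}(\psi,y_t,\lambda,\sqrt K\gamma)$
\STATE $z_{t+1}=z_t-a_t\big(\G(w_{t+1},\gamma)+s_{t+1}\big)$
\ENDFOR
\STATE {\bf Output:} $w_K$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:contract}
Suppose $\Phi=h+\psi$ is $\mu$-optimal strongly convex and each $(w_{t+1},s_{t+1})$ is a $\theta$-proximal pair at $(y_t,\lambda)$. Then
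\[
\sqrt{2\mu(\Phi(w_K)-\Phi_*)}\le\frac\mu2\dist(w_0,\argmin\Phi)+2\gamma+\frac{6\theta}{\sqrt K}.
\]
\end{lem}

With $\theta=\sqrt K\gamma$ the two error terms add up to $8\gamma$. If $\lambda\ge3L$, one call produces a $\theta$-proximal pair:
\begin{align}\label{eq:base}
v=\G(y,\theta),\qquad w=\argmin_x\Big\{\ip vx+\psi(x)+\frac\lambda2\|x-y\|^2\Big\},\qquad s=-v-\lambda(w-y).
\end{align}
Indeed, the residual in~\eqref{eq:pair} is then $\|\nabla h(w)-v\|\le L\|w-y\|+\theta$.

\medskip
\noindent{\bf Remark:} The choice $K=\lceil7\sqrt\kappa\rceil$ gives $\lambda\ge3L$, and restarting recovers the known overhead $O(\sqrt\kappa)$. Almost all of this cost comes from line~5, since the $K$ calls with tolerance $\sqrt K\gamma$ together cost only $\gamma^{-2}$. This suggests taking $K$ much smaller and finding the proximal pairs recursively.

\section{Nearly Optimal Convergence from Any Gradient Estimator}\label{sec:main}
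The obstacle to recursion is that Lemma~\ref{lem:contract} controls an objective gap, while~\eqref{eq:pair} requires a small gradient at one point. Converting the first into the second by smoothness would lose a power of $\kappa$. Algorithm~\ref{alg:polish} uses recursive regularization instead and loses only powers of
\[
\Lambda=\lceil\log_2\kappa\rceil .
\]
Here $\kappa$ always refers to the original problem. Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[h]
\caption{Polish$(\psi,y,\lambda,\theta)$}\label{alg:polish}
\begin{algorithmic}[1]
\STATE If $\lambda\ge3L$, return the pair in~\eqref{eq:base}
\STATE $\gamma=\theta/(160\Lambda)$, \ $\lambda_i=2^i\lambda$, \ $x_0=y$, \ $\psi_0=\psi+\frac\lambda2\|\cdot-y\|^2$
\FOR{$i=0,\dots,\Lambda-1$}
\STATE Obtain $x_{i+1}$ from $x_i$ by applying $x\mapsto\text{Contract}(\psi_i,x,\lambda_i,\gamma)$ six times
\STATE $\psi_{i+1}=\psi_i+\frac{\lambda_i}2\|\cdot-x_{i+1}\|^2$
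\ENDFOR
\STATE $v=\G(x_\Lambda,\gamma)$, \ $w=\argmin_x\{\ip vx+\psi_\Lambda(x)\}$
\STATE {\bf Output:} $w$ and $s=-v-\lambda(w-y)-\sum_{i<\Lambda}\lambda_i(w-x_{i+1})$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Restarted Contract$(w_0,\epsilon_0,\epsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $E_k=(3/4)^k\sqrt{2\mu\epsilon_0}$, and let $S$ be the least $k$ with $E_k\le\sqrt{2\mu\epsilon}$
\FOR{$k=1,\dots,S$}
\STATE $w_k=\text{Contract}(r,w_{k-1},\mu,E_{k-1}/32)$
\ENDFOR
\STATE {\bf Output:} $w_S$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{ass:opt} holds, $0<\epsilon<\epsilon_0$ and $K\ge(160\Lambda)^2$. For every oracle satisfying~\eqref{eq:oracle}, Algorithm~\ref{alg:main} returns $w_S$ with $F(w_S)-F_*\le\epsilon$. Its tolerances $\gamma_i$ are fixed in advance and are all at least $\sqrt{\mu\epsilon}/23$. Moreover:
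\begin{itemize}
\item[(a)] For a suitable $K$ depending only on $\kappa$, it makes at most $\Gamma(\kappa)\sqrt\kappa\,S$ calls, and
\[
\sum\nolimits_i\gamma_i^{-2}\le\frac{\Gamma(\kappa)}{\mu\epsilon}.
\]
\item[(b)] For each $\alpha>2$, a suitable $K$ gives $\sum_i\gamma_i^{-\alpha}\le C_\alpha(\log\kappa)^{2(\alpha+1)/(\alpha-2)}(\mu\epsilon)^{-\alpha/2}$.
\end{itemize}
\end{thm}

\noindent{\bf Remark:} The errors may be biased, dependent or adversarial. Even exact gradients require $\Omega(\sqrt\kappa)$ calls~\cite{NY}, so part (a) is nearly optimal in $\kappa$ for both the cost and the number of calls. Part (b) covers estimators slower than the Monte Carlo rate, as arise under infinite variance. If the estimator cannot go below some error $\gamma_{\min}$, for example because of outliers, the method still reaches $\epsilon=O(\gamma_{\min}^2/\mu)$.

\begin{thm}\label{thm:subg}
Suppose Assumptions~\ref{ass:opt} and~\ref{ass:noise} hold, $0<\epsilon<\epsilon_0$ and $\delta\le1/2$. Put
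\[
\sigma^2=C_f^2\sigma_1^2+C_g^2L_f^2\sigma_0^2,\qquad \nu^2=C_f^2\nu_1^2+C_g^2L_f^2\nu_0^2 .
\]
With $\G$ implemented by two applications of RME, Algorithm~\ref{alg:main} achieves $F(w_S)-F_*\le\epsilon$ with probability at least $1-\delta$. The number of samples is at most
\[
\Gamma(\kappa)\left(\frac{\sigma^2+\nu^2\log(1/\delta)}{\mu\epsilon}+\sqrt\kappa\,S\log\frac S\delta\right),\qquad S=O\Big(\log\frac{2\epsilon_0}\epsilon\Big).
\]
\end{thm}

\noindent{\bf Remark:} With the same estimator, the baseline has $\sqrt\kappa$ in place of $\Gamma(\kappa)$ in the leading term. Boosted multilevel Monte Carlo has leading term $\sigma^2\log(1/\delta)/(\mu\epsilon)$, up to logarithms. Theorem~\ref{thm:subg} improves on the latter once $\sigma^2/\nu^2$ and $\log(1/\delta)$ are both large compared with $\Gamma(\kappa)$. At constant confidence the randomized method remains better.

\subsection{Analysis: Proof Sketch}
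The proof combines Lemma~\ref{lem:contract} with its counterpart for Polish.

\begin{lem}\label{lem:polish}
Let $\lambda\ge L/\kappa$. Suppose that each call $x^+=\mathrm{Contract}(\psi_i,x,\lambda_i,\gamma)$ made by Algorithm~\ref{alg:polish} satisfies
\[
\lambda_i\|x^+-x_i^*\|\le\tfrac12\lambda_i\|x-x_i^*\|+8\gamma,\qquad x_i^*=\argmin(h+\psi_i).
\]
Then the output is a $\theta$-proximal pair at $(y,\lambda)$.
\end{lem}

One level of recursion multiplies the number of calls by $6\Lambda K$ and their tolerance by $\sqrt K/(160\Lambda)$. The factor $K$ cancels in the cost, which grows only by $O(\Lambda^3)$. The growth modulus is multiplied by at least $K^2/16$, so there are $O(\log\kappa/\log K)$ levels. The overhead is therefore $K\Lambda^{O(\log\kappa/\log K)}$, and we choose $K$ to balance the two factors. Full proofs are in Appendix~\ref{app:upper}.

\section{A Lower Bound: Polylogarithmic Overhead Is Impossible}\label{sec:lower}
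One might expect that a better method would keep the losses at different levels from multiplying. The next theorem shows that losses of this kind are unavoidable.

\begin{thm}\label{thm:lower}
Let $\mu,\epsilon>0$, $\kappa\ge C$ and $d\ge\kappa$. Take $r=\frac\mu2\|\cdot\|^2$, $w_0=0$ and $\epsilon_0=\kappa\epsilon$. Consider a deterministic algorithm that accesses $h$ only through~\eqref{eq:oracle}, with adaptively chosen points and tolerances. If it returns an $\epsilon$-solution for every $h$ satisfying Assumption~\ref{ass:opt} and every valid oracle, then on some instance
\[
\sum\nolimits_i\gamma_i^{-2}\ge\frac{\exp\big(c(\log\kappa)^{1/3}\big)}{\mu\epsilon}.
\]
\end{thm}

\subsection{Analysis: Proof Sketch}
The adversary builds a smoothed maximum of affine pieces. It can add a common hidden slope to all pieces that have been seen only at coarse tolerance. To rule out such a slope cheaply, the algorithm must inspect many pieces with one accurate call, at a point where they tie. Whenever it approaches such a point, the adversary covers the tie with a new piece. It can do this eight times, at ever finer scales, before it has to concede.

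The covering pieces can carry hidden slopes too, so each of the eight stages contains a smaller copy of the whole game. Nesting $H$ levels gives overhead of order $2^H$, with $\log\kappa=O(H^3)$. Appendix~\ref{app:lower} gives the construction.

\section{Conclusion}
Any gradient estimator can be used as a black box for smooth convex optimization under quadratic growth, at a deterministic overhead of $\kappa^{o(1)}$. This yields sub-Gaussian confidence bounds for heavy-tailed compositional problems. The logarithm of the optimal deterministic overhead lies between $\log^{1/3}\kappa$ and $\sqrt{\log\kappa\log\log\kappa}$, up to constants, and we have not closed this gap. The lower bound does not apply to methods that randomize or that look inside the estimator. Our constants are large, and we make no claim about practical performance.

\appendix
\section{Proofs in Sections~\ref{sec:base} and~\ref{sec:main}}\label{app:upper}

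\subsection{Proof of Lemma~\ref{lem:contract}}
Let $w_*$ be the minimizer of $\Phi$ closest to $w_0$. Put $\Delta_t=\Phi(w_t)-\Phi_*$ and $R_t^2=2A_t\Delta_t+\|z_t-w_*\|^2$, with the convention $A_0\Delta_0=0$. Since $A_t=t(t+1)/(4\lambda)$, we have $a_t^2\le A_{t+1}/\lambda$ and $A_K=4/\mu$.

Fix $t$. Let $v=\nabla h(w_{t+1})+s_{t+1}\in\partial\Phi(w_{t+1})$ and $e=v+\lambda(w_{t+1}-y_t)$. By~\eqref{eq:pair}, $\|e\|^2\le\lambda^2\|w_{t+1}-y_t\|^2+2\theta^2$. Hence
\[
2\lambda\ip v{w_{t+1}-y_t}=\|e\|^2-\|v\|^2-\lambda^2\|w_{t+1}-y_t\|^2\le2\theta^2-\|v\|^2 .
\]
Convexity and the definition of $y_t$ give
\begin{align*}
A_{t+1}\Delta_{t+1}-A_t\Delta_t&\le A_t\ip v{w_{t+1}-w_t}+a_t\ip v{w_{t+1}-w_*}\\
&=A_{t+1}\ip v{w_{t+1}-y_t}+a_t\ip v{z_t-w_*}.
\end{align*}
With $\tilde z=z_t-a_tv$ we have $2a_t\ip v{z_t-w_*}=\|z_t-w_*\|^2-\|\tilde z-w_*\|^2+a_t^2\|v\|^2$. When these three relations are combined, the coefficient of $\|v\|^2$ is $a_t^2-A_{t+1}/\lambda\le0$. Therefore
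\[
2A_{t+1}\Delta_{t+1}+\|\tilde z-w_*\|^2\le R_t^2+b,\qquad b:=2A_K\theta^2/\lambda .
\]
Since $\|z_{t+1}-\tilde z\|\le a_t\gamma$, the triangle inequality gives $R_{t+1}\le\sqrt{R_t^2+b}+a_t\gamma$. By induction, $R_t\le\sqrt{R_0^2+tb}+A_t\gamma$. Finally, $Kb=8A_K^2\theta^2/(K+1)$, so
\[
\sqrt{2\mu\Delta_K}\le\frac\mu2R_K\le\frac\mu2R_0+\frac{2\sqrt8\,\theta}{\sqrt{K+1}}+2\gamma .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:polish}}
The case $\lambda\ge3L$ was checked after~\eqref{eq:base}. Otherwise, note that $\psi_i$ is $\lambda_i$-strongly convex and that $\lambda_\Lambda\ge L$. Put $d_i=\lambda_i\|x_{i+1}-x_i^*\|$ and $D=\|y-x_0^*\|$.

The point $x_{i+1}^*$ is the image of $x_{i+1}$ under a proximal map of $h+\psi_i$. This map is firmly nonexpansive and fixes $x_i^*$, so
\begin{align}\label{eq:firm}
\max\{\|x_{i+1}^*-x_i^*\|,\ \|x_{i+1}^*-x_{i+1}\|\}\le d_i/\lambda_i .
\end{align}
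Six contractions thus give $d_0\le\lambda D/64+16\gamma$, and $d_i\le d_{i-1}/32+16\gamma$ for $i\ge1$. Summing,
\begin{align}\label{eq:sumd}
\sum_{i<\Lambda}d_i\le\frac{32}{31}\Big(\frac{\lambda D}{64}+16\Lambda\gamma\Big).
\end{align}

Let $E=\|v-\nabla h(x_\Lambda^*)\|$. By~\eqref{eq:firm}, $E\le\gamma+2d_{\Lambda-1}$. We have $-v\in\partial\psi_\Lambda(w)$ and $-\nabla h(x_\Lambda^*)\in\partial\psi_\Lambda(x_\Lambda^*)$. The first inclusion shows that $s\in\partial\psi(w)$. Together they give $\|w-x_\Lambda^*\|\le E/\lambda_\Lambda$, and hence $\|\nabla h(w)-v\|\le2E$. Using~\eqref{eq:firm} again,
\[
\|w-x_{i+1}\|\le\frac E{\lambda_\Lambda}+\sum_{j=i}^{\Lambda-1}\frac{d_j}{\lambda_j},
\qquad\text{so}\qquad
\sum_{i<\Lambda}\lambda_i\|w-x_{i+1}\|\le E+2\sum_{j<\Lambda}d_j .
\]
The residual $e=\nabla h(w)+s+\lambda(w-y)$ equals $\nabla h(w)-v-\sum_{i<\Lambda}\lambda_i(w-x_{i+1})$. By~\eqref{eq:sumd},
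\[
\|e\|\le3E+2\sum_jd_j\le3\gamma+8\sum_jd_j\le\frac{\lambda D}7+136\Lambda\gamma .
\]
Since $e\in\partial(h+\psi_0)(w)$, strong convexity gives $D\le\|w-y\|+\|e\|/\lambda$. Substituting yields $\|e\|\le\frac\lambda6\|w-y\|+160\Lambda\gamma$, which implies~\eqref{eq:pair}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Consider one stage of Algorithm~\ref{alg:main}, with tolerance $\gamma$. Its call of Contract has depth $0$. A call made by Polish inside a call of depth $j$ has depth $j+1$. A call of depth $j\ge1$ comes from a call of Polish with $\mu(K/4)^{2j}\le\lambda<3L$. Thus the maximal depth $J$ is finite, and
\begin{align}\label{eq:depth}
(K/4)^{2J}<3\kappa .
\end{align}

\emph{Correctness.} We use induction from the deepest calls upward. If the calls of Polish inside a call of Contract are correct, then Lemma~\ref{lem:contract} applies with $\theta=\sqrt K\gamma$. By quadratic growth, its left side is at least the modulus times $\dist(w_K,\argmin\Phi)$. This is the hypothesis of Lemma~\ref{lem:polish} one level up. At depth $0$ we obtain
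\[
\sqrt{2\mu(F(w_k)-F_*)}\le\tfrac12\sqrt{2\mu(F(w_{k-1})-F_*)}+\tfrac14E_{k-1}.
\]
So the left side is at most $E_k$ for every $k$, and $F(w_S)-F_*\le\epsilon$.

\emph{Cost.} The recursion tree does not depend on the answers of the oracle. A stage has at most $(6\Lambda K)^j$ calls of depth $j$, each with parameter $\gamma(\sqrt K/(160\Lambda))^j\ge\gamma$. Each of them queries the oracle $K$ times, and each of its $K$ calls of Polish queries it once directly. All $2K$ tolerances are at least this parameter. The number $Q$ of queries in a stage, and their cost, therefore satisfy
\begin{align}\label{eq:count}
Q\le4K(6\Lambda K)^J\le4K(24\Lambda)^J\sqrt{3\kappa},\qquad
\sum_i\gamma_i^{-\alpha}\le\frac{2K}{\gamma^\alpha}\sum_{j=0}^J\Big(\frac{6\Lambda(160\Lambda)^\alpha}{K^{\alpha/2-1}}\Big)^j .
\end{align}

For (a), let $l=\log(160\Lambda)$ and $K=\lceil4\exp(2l+\sqrt{l\log(3\kappa)})\rceil$. By~\eqref{eq:depth}, $Jl\le\frac12\sqrt{l\log(3\kappa)}$. Then~\eqref{eq:count} gives $Q\le\Gamma(\kappa)\sqrt\kappa$ and a stage cost of at most $4Ke^{3Jl}\gamma^{-2}\le\Gamma(\kappa)\gamma^{-2}$.

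For (b), let $K=\lceil(160\Lambda)^{2(\alpha+1)/(\alpha-2)}\rceil$. The ratio in~\eqref{eq:count} is below $1/2$, so a stage costs at most $4K\gamma^{-\alpha}$.

Stage $k$ has $\gamma>(4/3)^{S-k}\sqrt{2\mu\epsilon}/32$. This gives the lower bound on the tolerances, and summing a geometric series proves (a) and (b). \qed

\subsection{Proof of Theorem~\ref{thm:subg}}
We implement $\G(w,\gamma)$ with failure probability $\delta'$ as follows. Apply RME to $n$ samples $g(w;\xi)$ to get $y$. Then apply RME to $n$ fresh vectors $\nabla g(w;\xi)^\top\nabla f(y)$. Given $y$, these vectors have a mean within $C_gL_f\|y-g(w)\|$ of $\nabla h(w)$. Their covariance has trace at most $C_f^2\sigma_1^2$ and norm at most $C_f^2\nu_1^2$. By Lemma~\ref{lem:rme}, it suffices to take
\[
n=\Big\lceil C\big(\sigma^2+\nu^2\log(2/\delta')\big)\gamma^{-2}+C\log(2/\delta')\Big\rceil .
\]

Take $K$ as in Theorem~\ref{thm:upper}(a). As in~\cite{ZWZ}, we give the cheap early stages smaller failure probabilities: stage $k$ uses $\delta'=\delta/(2Q(S-k+1)^2)$. Every call draws fresh samples, so a union bound shows that all answers satisfy~\eqref{eq:oracle} with probability at least $1-\delta$. On this event the output is an $\epsilon$-solution. Writing $j=S-k+1$, the number of samples is at most
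\[
\frac{\Gamma(\kappa)}{\mu\epsilon}\sum_{j=1}^S\Big(\frac9{16}\Big)^{j}\Big(\sigma^2+\nu^2\log\frac{4Qj^2}\delta\Big)+CQS\log\frac{4QS^2}\delta .
\]
The factor $\log Q=O(\log\kappa)$ is absorbed into $\Gamma(\kappa)$, which proves the bound. \qed

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{The Adversary}
Fix an integer $H\ge1$ and define
\begin{gather*}
B=64\cdot16^H,\qquad J_\ell=B^{2\ell},\qquad \zeta_\ell=B^{1/2-\ell},\qquad N=J_{H+1}/4,\\
b_k=(32\cdot9^HN)^{-k},\qquad \tau_k=\frac{b_k}{8N},\qquad \beta_k(t)=b_k-2t\tau_k,\qquad \eta=b_{8H+1}.
\end{gather*}
For $0\le k\le8H$ and $0\le t\le N$ we have
\begin{align}\label{eq:scales}
9^Hb_{k+1}=\tau_k/4,\qquad \eta\le\tau_k/4,\qquad \tfrac34b_k\le\beta_k(t)\le b_k .
\end{align}

Let $d\ge3N$. We play against an algorithm whose total cost is at most $N/4$. A query with tolerance at least $2$ is answered by the zero vector. Every other query is a \emph{round}, and there are fewer than $N$ of them. We append dummy rounds of tolerance $1$ at the output point until there are exactly $N$ rounds, at points $x_1,\dots,x_N$. For $2\le\ell\le H+1$, a round with tolerance below $2\zeta_\ell$ is an \emph{$\ell$-audit}. The budget allows at most $N\zeta_\ell^2$ of these.

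\medskip\noindent{\bf Pieces.} A \emph{fresh} vector is a unit vector orthogonal to all earlier fresh vectors and to the points of all rounds so far, including the current one. At most $2N$ will be needed. The adversary maintains affine functions $a$, called \emph{pieces}. Each has a slope $v_a$ and its own fresh vector $e_a$. Slopes have nonnegative coordinates in the system of fresh vectors, and vector inequalities refer to these coordinates. For a \emph{mixture} $p$, meaning a probability vector on pieces, write $p(x)=\sum_ap_aa(x)$ and $v_p=\sum_ap_av_a$.

\medskip\noindent{\bf Labels.} Each piece has a label $(j_H,\dots,j_1)\in\{0,\dots,8\}^H$. An \emph{$\ell$-prefix} is a string $\pi=(j_H,\dots,j_\ell)$, and it is \emph{open} if $j_\ell<8$. A \emph{$\pi$-piece} is a piece whose label begins with $\pi$. It is a \emph{root} of $\pi$ if its remaining digits are all zero. Let $\Pi_\pi$ be the orthogonal projection onto the span of the vectors $e_a$ of the $\pi$-pieces. For an open $\ell$-prefix define
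\[
\pi^+=(j_H,\dots,j_{\ell+1},j_\ell+1,0,\dots,0),\qquad k(\pi)=8(H-\ell)+j_\ell+1,
\]
and the penalty $\phi_\pi(p)=b_{k(\pi)}\sqrt{J_\ell}\,\|\Pi_\pi v_p\|$.

\medskip\noindent{\bf Round $t$.} Let $M_t^-$ be the largest value of an existing piece at $x_t$, or $-\infty$ if there is none.
\begin{enumerate}
\item \emph{Candidates.} The candidate of \emph{rank} $0$ is the constant function $\beta_0(t)$, with label $(0,\dots,0)$. For each open prefix $\pi$ and each mixture $p$ of existing $\pi$-pieces, there is a candidate
\[
x\mapsto p(x)+\beta_{k(\pi)}(t)-\phi_\pi(p),
\]
with rank $k(\pi)$, label $\pi^+$ and \emph{parent mixture} $p$. A candidate of rank $k$ \emph{qualifies} if its value at $x_t$ is at least $M_t^-+\tau_k$.
\item \emph{Birth.} If some candidate qualifies, take the smallest rank for which one does, and a candidate of that rank with the largest value at $x_t$. Add $\ip{e_a}x$ to it, with $e_a$ fresh, to obtain a new piece $a$.
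\item \emph{Answer.} Let $M_t$ be the largest value of a piece at $x_t$ after step 2. Call $a$ \emph{active} in this round if $a(x_t)>M_t-\eta$. Return $v_p$, where $p$ maximizes $p(x_t)-\frac\eta2\sum_ap_a^2$.
\item \emph{Tilts.} For each level $\ell=2,\dots,H+1$, the rounds are divided into consecutive \emph{$\ell$-windows} of length $J_\ell/4$. If an $\ell$-window ends now, choose a fresh vector $z$. Add $\zeta_\ell\ip zx$ to every piece that was born in this window and has not been active in an $\ell$-audit.
\end{enumerate}
After round $N$, the hard function is defined from the final pieces:
\begin{align}\label{eq:hard}
h(x)=\max_p\Big\{p(x)-\frac\eta2\sum\nolimits_ap_a^2\Big\}.
\end{align}

\subsection{Basic Properties}
Tilts only increase slopes. They do not change $\Pi_\pi v_a$, or the value of a piece at the point of an earlier or current round. We record four further facts.

\medskip\noindent(P1) \emph{Every candidate of rank $k$ in round $t$ has value at most $M_t+\tau_k$ at $x_t$.} This is clear for a candidate that does not qualify. Otherwise a piece of some rank $k^*\le k$ is born. If $k=k^*$, use the maximality of that piece. If $k>k^*$, the value is at most $M_t^-+b_k\le M_t^-+\tau_{k^*}\le M_t$.

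\medskip\noindent(P2) \emph{If a piece is born from an $\ell$-prefix $\pi$ with parent mixture $p$, then $\|\Pi_\pi v_p\|\le J_\ell^{-1/2}$.} Indeed, $p(x_t)\le M_t^-$, so qualifying forces $\phi_\pi(p)\le b_{k(\pi)}$.

\medskip\noindent(P3) \emph{For an open prefix $\pi$, every root has rank less than $k(\pi)$. Every other $\pi$-piece has rank greater than $k(\pi)$, and its parents are $\pi$-pieces.} To see this, note that a piece whose last nonzero digit is $j_{\ell'}$ was born from an $\ell'$-prefix and has rank $8(H-\ell')+j_{\ell'}$. Also, parents have lexicographically smaller labels than their child, so a chain of ancestors contains at most $9^H$ pieces.

\medskip\noindent(P4) \emph{Unfolding.} Let $\pi$ be open, and let $p$ be a mixture of $\pi$-pieces formed in round $t$ or later. Replace each non-root born in round $t$ or later by its parent mixture, and repeat until none is left. We call the result $q$ the \emph{unfolding of $p$ to round $t$}. It is supported on $\pi$-pieces born before $t$ and on roots born in round $t$ or later. It satisfies
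\begin{align}\label{eq:unfold}
p(x_t)\le q(x_t)+\tau_{k(\pi)}/4,\qquad v_p\ge\sum\nolimits_aq_a\tilde v_a .
\end{align}
Here $\tilde v_a$ is the slope of $a$ at the start of round $t$, or at its birth if that is later.

For the first inequality, a replaced piece exceeds its parent mixture at $x_t$ by at most $b_{k(\pi)+1}$, since its own fresh vector and its tilts are orthogonal to $x_t$. There are at most $9^H$ successive replacements, and~\eqref{eq:scales} applies. The second inequality holds because a piece inherits the slope of its parent mixture at birth, and slopes only increase.

\subsection{The Answers Are Valid}
\begin{lem}\label{lem:low}
A piece $a$ of rank $k$ born after round $t$ satisfies $a(x_t)\le M_t-\tau_k/2$.
\end{lem}
\begin{proof}
We use induction on the birth round $t'>t$. If $k=0$, then $a(x_t)=\beta_0(t')\le\beta_0(t)-2\tau_0\le M_t-\tau_0$ by (P1).

Otherwise, let $a$ be born from $\pi$ with parent mixture $p$, and let $q$ be the unfolding of $p$ to round $t$. By~\eqref{eq:unfold}, $\phi_\pi(p)\ge\phi_\pi(q)$ and
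\[
a(x_t)\le q(x_t)-\phi_\pi(q)+\beta_k(t)-2\tau_k+\tau_k/4 .
\]
It is therefore enough to prove
\begin{align}\label{eq:goal}
q(x_t)-\phi_\pi(q)\le M_t+\tau_k-\beta_k(t).
\end{align}
The right side is at least $M_t-b_k$. By induction and (P3), each root in $q$ born after round $t$ has value at most $M_t-\tau_{k-1}/2\le M_t-b_k$ at $x_t$.

Suppose first that a root $a^*$ of $\pi$ was born in round $t$. Then all older pieces have value at most $M_t-\tau_{k-1}\le M_t-b_k$ at $x_t$. Hence $q(x_t)\le M_t-(1-q_{a^*})b_k$. Since $\phi_\pi(q)\ge b_kq_{a^*}$, inequality~\eqref{eq:goal} follows.

Otherwise, write $q=\omega q'+(1-\omega)q''$, where $q'$ is supported on pieces born before $t$ and $q''$ on roots born after $t$. Slopes are nonnegative, so $\phi_\pi(q)\ge\omega\phi_\pi(q')$. By (P1), $q'$ satisfies~\eqref{eq:goal}. Also $q''(x_t)\le M_t-b_k$. Averaging these two bounds gives~\eqref{eq:goal}.
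\end{proof}

\begin{lem}\label{lem:valid}
The function $h$ is convex and $2$-Lipschitz, and its gradient is $(4N/\eta)$-Lipschitz. Every answer of the adversary satisfies~\eqref{eq:oracle} for $h$.
\end{lem}
\begin{proof}
We first bound the slopes. We claim that $\|\Pi_{\mathbf j}(v_a-e_a)\|\le1/B$ for every piece $a$ and every full label $\mathbf j$. This is trivial for rank $0$. Let $a$ be born from $\pi$. If $\mathbf j$ begins with $\pi$, the claim follows from (P2). Otherwise no parent has label $\mathbf j$, and it follows from convexity and induction on the birth round. So the projection of $v_a$ onto the span of all the pieces' own vectors has norm at most $1+3^H/B$.

A piece receives at most one tilt per level, of total norm at most $2\zeta_2$. Its own and inherited tilts therefore have norm at most $2\cdot9^H\zeta_2$. Altogether $\|v_a\|\le2$.

The objective in~\eqref{eq:hard} is $\eta$-strongly concave in $p$, and the matrix of slopes has squared norm at most $4N$. Hence $h$ is convex and $(4N/\eta)$-smooth, with $\nabla h(x)=v_p$ at the maximizer $p$. In particular $\|\nabla h\|\le2$, so the zero answers are valid.

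The maximizer has the form $p_a=(a(x)-\vartheta)_+/\eta$, where $\vartheta\ge\max_aa(x)-\eta$. By Lemma~\ref{lem:low}, pieces born after round $t$ do not change it at $x_t$. It is thus the mixture used in round $t$, and it is supported on the pieces active in that round. The answer differs from $\nabla h(x_t)$ only by tilts added to those pieces afterwards. If the round had tolerance $\gamma$, they afterwards receive only tilts with $2\zeta_\ell\le\gamma$, at most one per level. The norms of these tilts sum to at most $\gamma$.
\end{proof}

\subsection{A Common Descent Direction}
The first lemma says that ties within an open prefix are never conceded on a large scale.

\begin{lem}\label{lem:light}
For every round and every open $\ell$-prefix $\pi$, there is $u\ge0$ in the range of $\Pi_\pi$ such that $\|u\|^2\le4J_\ell$, and $\ip u{v_a}\ge1$ for all $\pi$-pieces $a$ active in that round.
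\end{lem}
\begin{proof}
If there is no such piece, take $u=0$. If a piece $a$ is born in the round, it is the only active piece, and we take $u=e_a$. Otherwise no candidate qualifies. For a mixture $p$ of active $\pi$-pieces and $k=k(\pi)$, this gives
\[
M_t-\eta+\beta_k(t)-\phi_\pi(p)<M_t+\tau_k .
\]
By~\eqref{eq:scales}, $\phi_\pi(p)\ge b_k/2$, that is, $\|\Pi_\pi v_p\|\ge1/(2\sqrt{J_\ell})$. Let $y$ be the point of least norm in the convex set of these vectors $\Pi_\pi v_p$. Then $u=y/\|y\|^2$ has the required properties.
\end{proof}

\begin{lem}\label{lem:cover}
There is a unit vector $\bar u$ with $\ip{\bar u}{v_a}\ge\sqrt{2^{H+1}/N}$ for every final piece $a$.
\end{lem}
\begin{proof}
Some label $\mathbf i=(i_H,\dots,i_1)\in\{0,\dots,7\}^H$ is carried by at most $N/8^H$ pieces. Put $\pi_\ell=(i_H,\dots,i_\ell)$, and let $\pi_{H+1}$ be the empty prefix. Let $u$ be the coordinatewise maximum of the following nonnegative vectors:
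\begin{itemize}
\item[(i)] $e_a$, for each piece $a$ with label $\mathbf i$;
\item[(ii)] $z/\zeta_\ell$, for each level $\ell$ and each fresh vector $z$ used for a tilt at that level;
\item[(iii)] the vector of Lemma~\ref{lem:light}, for each $2\le\ell\le H+1$, each $\ell$-audit and each of the eight open prefixes $(\pi_\ell,j)$.
\end{itemize}
At level $\ell$, the squared norms in (ii) sum to $(4N/J_\ell)\zeta_\ell^{-2}=4N/B$. Those in (iii) sum to at most $N\zeta_\ell^2\cdot8\cdot4J_{\ell-1}=32N/B$. Therefore
\begin{align}\label{eq:normu}
\|u\|^2\le N/8^H+36HN/B\le2N/8^H .
\end{align}

We prove two statements by alternating induction.
\begin{itemize}
\item[$(\mathrm A_\ell)$] For $1\le\ell\le H$: every $(\pi_{\ell+1},8)$-piece satisfies $\ip u{v_a}\ge2^{1-\ell}$ from its birth on.
\item[$(\mathrm B_\ell)$] For $2\le\ell\le H+1$: every $\pi_\ell$-piece satisfies $\ip u{v_a}\ge2^{2-\ell}$ once the $\ell$-window of its birth has ended.
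\end{itemize}

\emph{Proof of $(\mathrm B_\ell)$ from $(\mathrm A_{\ell-1})$.} If the piece received the tilt of its $\ell$-window, use (ii). If not, it was active in an $\ell$-audit. In that case use (iii) if its digit $j_{\ell-1}$ is less than $8$, and $(\mathrm A_{\ell-1})$ if that digit is $8$.

\emph{Proof of $(\mathrm A_1)$, and of $(\mathrm A_\ell)$ from $(\mathrm B_\ell)$.} First consider a piece with label $\pi_\ell^+$ and parent mixture $p$. If $\ell=1$, all its parents have label $\mathbf i$, and (i) gives $\ip u{v_p}\ge1$.

If $\ell\ge2$, let $q$ be the unfolding of $p$ to the first round of the $\ell$-window in which the piece is born. Let $\mathcal R$ be the set of roots of $\pi_\ell$ born in that window, so that $|\mathcal R|\le J_\ell/4$. By~\eqref{eq:unfold}, the Cauchy--Schwarz inequality and (P2),
\[
\sum_{a\in\mathcal R}q_a\le\sum_{a\in\mathcal R}\ip{v_p}{e_a}\le\sqrt{J_\ell/4}\;\|\Pi_{\pi_\ell}v_p\|\le\frac12 .
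\]
The remaining mass of $q$ lies on $\pi_\ell$-pieces from earlier windows. Then~\eqref{eq:unfold} and $(\mathrm B_\ell)$ give $\ip u{v_p}\ge2^{1-\ell}$. So every piece with label $\pi_\ell^+$ satisfies the required bound at birth.

Now consider the family of all pieces with a prefix $(\pi_{\ell+1},j)$, $j>i_\ell$. A member either has label $\pi_\ell^+$ or has all its parents in the family. By induction on the birth round, the bound holds for the whole family. Since $i_\ell<8$, this proves $(\mathrm A_\ell)$.

Finally, $(\mathrm B_{H+1})$ says that $\ip u{v_a}\ge2^{1-H}$ for all final pieces. Take $\bar u=u/\|u\|$ and use~\eqref{eq:normu}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
First take $\epsilon=1$, $\mu=2^H/(4N)$ and any $L\ge4N/\eta$. Let $F=h+\frac\mu2\|\cdot\|^2$. By Lemma~\ref{lem:valid}, $F(0)-F_*\le2/\mu\le\kappa\epsilon$, so Assumption~\ref{ass:opt} holds.

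Suppose that the algorithm halts with cost at most $N/4$ on every instance. Any partial run against the adversary within this budget can be completed, by dummy rounds, to a valid instance. Hence the algorithm also halts within the budget against the adversary. Its output is $x_N$. Applying (P1) to the candidate of rank $0$,
\[
F(x_N)\ge M_N-\eta/2\ge\beta_0(N)-\tau_0-\eta/2>0 .
\]
On the other hand, every piece has $a(0)\le b_0+9^Hb_1\le2$. With $s^2=2^{H+1}/N$, Lemma~\ref{lem:cover} gives
\[
F_*\le F(-s\bar u/\mu)\le2-\frac{s^2}{2\mu}=-2 .
\]
So $x_N$ is not an $\epsilon$-solution, which is a contradiction. The worst-case cost therefore exceeds $N/4=2^H/(16\mu\epsilon)$.

This argument applies whenever $d\ge\kappa\ge\kappa_H:=4N/(\eta\mu)$, since $\kappa_H\ge3N$. We have $\log N=O(H^2)$ and $\log(1/\eta)=O(H^3)$, so $\log\kappa_H=O(H^3)$. For large $\kappa$ we can thus take $H\ge c(\log\kappa)^{1/3}$. Rescaling the values and the argument of $F$ gives arbitrary $\mu$ and $\epsilon$, and changes neither $\kappa$ nor the overhead. \qed

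\end{document}
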